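# EXACT CONDITIONS FOR LIPSCHITZ DEPENDENCE OF MINIMIZERS WITH POSSIBLY NONUNIQUE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider convex minimization problems in separable Hilbert spaces that satisfy the primal and dual interiority conditions. We give necessary and sufficient conditions for the solution, the Lagrange multiplier, or both, to be locally Lipschitz when the tilt, the right-hand side and the linear operator all vary. The condition for the solution allows nonunique multipliers. In finite dimensions it reduces to positivity and transversality, and it extends to $C^2$ composite problems whose multiplier set is nonempty and bounded.

## INTRODUCTION

**1.** Let $X$ and $Y$ be nonzero separable real Hilbert spaces, and let $U$ and $V$ be proper lower semicontinuous convex functions on $X$ and $Y$. For $\theta=(p,y,A)\in X\times Y\times L(X,Y)$, denote by $S(\theta)$ and $Q(\theta)$ the solution sets of the dual pair of problems

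$$(1)\qquad \min_x\ U(x)+V(Ax+y)-\langle p,x\rangle,\qquad \min_q\ U^*(p-A^*q)+V^*(q)-\langle q,y\rangle .$$

We work near a parameter $\theta_0=(p_0,y_0,A_0)$ such that

$$(2)\qquad y_0\in \operatorname{Int}(\operatorname{Dom}V-A_0\operatorname{Dom}U),\qquad p_0\in\operatorname{Int}(\operatorname{Dom}U^*+A_0^*\operatorname{Dom}V^*).$$

A map is called *Lipschitz around* $\theta_0$ if it is single-valued and Lipschitz on a neighborhood of $\theta_0$.

In finite dimensions, Aubin [1, Theorem 5.1] proved that $S\times Q$ is pseudo-Lipschitz when a matrix built from $A_0$ and the Clarke derivatives of $\partial U$ and $\partial V$ is surjective. He remarked that his method could not treat $S$ without $Q$, for lack of a chain rule. Yet $S$ may be Lipschitz when the multiplier is not even unique.

We characterize the Lipschitz behavior of each of the three maps. At a point where the graphs of $\partial U$ and $\partial V$ have tangent spaces, there are second derivatives $U'',V'',U^{*\prime\prime},V^{*\prime\prime}$, which are quadratic forms with values in $[0,+\infty]$. Put

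$$\alpha_\gamma=\inf\big(U''(a)+V''(Aa)\big),\qquad \beta_\gamma=\inf\big(U^{*\prime\prime}(A^*v)+V^{*\prime\prime}(v)\big),$$

where $a$ and $v$ are unit vectors and $\|A-A_0\|\le\gamma$. These are the least curvatures of the primal and dual objectives. Under (2), Theorem 3.1 gives the following equivalences.

| Map that is Lipschitz around $\theta_0$ | Necessary and sufficient condition |
|---|---|
| solutions $S$ | $\alpha_\gamma\ge\gamma$ and $\alpha_\gamma\beta_\gamma\ge\gamma$ |
| multipliers $Q$ | $\beta_\gamma\ge\gamma$ and $\alpha_\gamma\beta_\gamma\ge\gamma$ |
| pairs $S\times Q$ | $\alpha_\gamma\ge\gamma$ and $\beta_\gamma\ge\gamma$ |

Each condition is required, for some $\gamma>0$, at all such points that solve the optimality system with an error less than $\gamma$. A product with an infinite factor counts as infinite. Thus the solution tolerates a vanishing dual curvature exactly when the primal curvature grows fast enough to compensate.

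**2.** In finite dimensions the condition for $S$ has a geometric form. Approach a solution and one of its multipliers by points at which the curvatures of $(x,z)\mapsto U(x)+V(z)$ split into a lower group and an upper group of larger order of magnitude, tending to infinity. The directions of the lower group converge to a subspace, which we call a *gap subspace*. Then $S$ is Lipschitz if and only if a second-order positivity condition holds and the graph of $A_0$ is in general position with respect to every gap subspace.

Theorem 4.1 proves this for the possibly nonconvex problem of minimizing $f+U+V\circ g$, under all small $C^2$ perturbations of $f$ and $g$. Its standing assumption is that the multiplier set is nonempty and bounded.

Some new information of this kind is unavoidable. Example 5.3 gives two problems whose subdifferentials have the same contingent, Clarke and strict derivatives and the same coderivatives at the solution. The map $S$ is Lipschitz for only one of them. The example also marks the scope of our results: if $A$ is held fixed, the conditions remain sufficient but need not be necessary.

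**3.** Much is known about the pair $(x,q)$. We refer to Robinson [1], Mordukhovich [1] and Dontchev & Rockafellar [1], and for recent characterizations to Benko & Rockafellar [1], Gfrerer & Outrata [2] and Ma & Sun [1]. For problem (1), the regularity studied there forces the multiplier to be unique. In finite dimensions the third line of the table is a variant of these results.

For $x$ alone, Robinson [2] showed that bounded multipliers and a strong second-order condition do not ensure Lipschitz dependence in nonlinear programming. Liu [1] and Ralph & Dempe [1] recovered it under a constant rank assumption, and Klatte & Kummer [1] characterized it for canonically perturbed nonlinear programs. Nghia [1] and Cui, Hoheisel, Nghia & Sun [1] treated regularized least squares.

For general functions, the criterion of Levy, Poliquin & Rockafellar [1] uses the coderivative of the partial subdifferential of the composed function. That of Benko & Rockafellar [2] uses graphical derivatives of the solution map itself. We know of no earlier necessary and sufficient condition stated through the second derivatives of arbitrary convex $U$ and $V$ that allows degenerate multipliers. The closest precedent for our transversality condition is the study of weighted pseudoinverses by Stewart [1] and Wei [1].

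**4.** Several of our tools are borrowed. Tangent spaces to monotone graphs go back to Rockafellar [2]. Their limits are the quadratic bundles of Rockafellar [3] and the SC derivatives of Gfrerer & Outrata [1]. Absorbing a change of data into $(p,y)$ is the device of Robinson [1]. Rank-one perturbations are used to destroy regularity, as in Dontchev, Lewis & Rockafellar [1]. Standard facts on convex duality and monotone maps are taken from Bauschke & Combettes [1].

**5.** Section 1 introduces the second derivatives, and Section 2 proves an inverse function theorem for one component of the unknown. Section 3 treats problem (1). Section 4 gives the finite dimensional criterion, and Section 5 contains examples. Numbering starts afresh in each section.

## 1. SMOOTH POINTS AND CURVATURES

Let $T$ be a maximal monotone map on a separable Hilbert space $Z$, with graph $\Gamma$. By Minty's theorem, for $\varepsilon>0$ the resolvent $R=(T+\varepsilon I)^{-1}$ is everywhere defined and Lipschitz, and $w\mapsto(Rw,w-\varepsilon Rw)$ parametrizes $\Gamma$.

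**Definition 1.** A point $m\in\Gamma$ is *smooth* if there is a maximal monotone linear subspace $L\subset Z\times Z$ such that

$$(1)\qquad d(m+t\,\delta m,\Gamma)=o(t)\quad\text{as }t\to0+,\quad\text{for every }\delta m\in L .$$

We call $L$ the *tangent space* at $m$. ▲

**Proposition 1.** The point $(s,b)\in\Gamma$ is smooth if and only if $R$ has a Gâteaux derivative $J$ at $w=b+\varepsilon s$. In that case

$$(2)\qquad L=\{(Jv,\ v-\varepsilon Jv)\mid v\in Z\}.$$

If $T=\partial W$ for a proper lower semicontinuous convex function $W$, then $J$ is self-adjoint, and

$$(3)\qquad \langle\xi,\eta'\rangle=\langle\xi',\eta\rangle\quad\text{for all }(\xi,\eta),(\xi',\eta')\in L. \qquad ▲$$

*Proof.* Suppose $J$ exists. The subspace (2) satisfies (1), so it inherits monotonicity from $\Gamma$. It is maximal by Minty's theorem, because $\eta+\varepsilon\xi$ ranges over $Z$ as $(\xi,\eta)$ ranges over it.

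Conversely, let $L$ be as in Definition 1. Every $v$ is uniquely of the form $\eta+\varepsilon\xi$ with $(\xi,\eta)\in L$, and $\xi$ is a bounded linear function of $v$. Since $R$ is Lipschitz, (1) gives $R(w+tv)=s+t\xi+o(t)$.

If $T=\partial W$, then $R$ is the gradient of $(W+\frac\varepsilon2\|\cdot\|^2)^*$. The restriction of this function to a plane through $w$ has a Lipschitz gradient that is Gâteaux, hence Fréchet, differentiable at $w$. Its second derivative is therefore symmetric. ■

A linear automorphism of $Z\times Z$ that preserves the form $(s,b)\mapsto\langle s,b\rangle$ preserves maximal monotonicity. It therefore carries smooth points to smooth points and tangent spaces to tangent spaces.

**Definition 2.** At a smooth point of $\partial W$ we set

$$W''(\xi)=W^{*\prime\prime}(\eta)=\langle\xi,\eta\rangle\qquad\text{for }(\xi,\eta)\in L .$$

Outside the first and second projections of $L$, respectively, $W''$ and $W^{*\prime\prime}$ equal $+\infty$. ▲

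By (3) these forms are well defined. They are nonnegative, even and homogeneous of degree two.

**Lemma 1.** For $t>0$, let $L_t=\{(\xi,t\eta)\mid(\xi,\eta)\in L\}$. Then, for all $\xi,\eta\in Z$,

$$d((\xi,0),L_t)^2\le t\,W''(\xi),\qquad d((0,\eta),L_t)^2\le t^{-1}W^{*\prime\prime}(\eta).\qquad ▲$$

*Proof.* The subspace $L_t$ is maximal monotone and satisfies (3), and its two forms are $tW''$ and $t^{-1}W^{*\prime\prime}$. So we may take $t=1$, and by symmetry it is enough to prove the first inequality.

Let $(\xi,\eta)\in L$, and choose $(\xi_1,\eta_1)\in L$ with $\xi_1+\eta_1=\xi$. By (3),

$$0\le\langle\tfrac12\xi-\xi_1,\tfrac12\eta-\eta_1\rangle=\tfrac14\langle\xi,\eta\rangle-\|\eta_1\|^2 .$$

The squared distance from $(\xi,0)$ to $(\xi_1,\eta_1)$ is $2\|\eta_1\|^2$, which is at most $W''(\xi)$. ■

Suppose now that $\dim Z=N<\infty$, and take $\varepsilon=1$. Then $0\le J\le I$, so $J$ has an orthonormal eigenbasis $e_1,\dots,e_N$ with eigenvalues $1/(1+\lambda_i)$, where

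$$0\le\lambda_1\le\dots\le\lambda_N\le+\infty .$$

We call the $\lambda_i$ the *curvatures* and the $e_i$ *principal directions*. The space $L$ is spanned by the vectors $(e_i,\lambda_ie_i)$ with $\lambda_i<\infty$ and $(0,e_i)$ with $\lambda_i=\infty$. For $(\xi,\eta)\in L$,

$$(4)\qquad \langle\xi,\eta\rangle=\sum_i\lambda_i\langle\xi,e_i\rangle^2=\sum_i\lambda_i^{-1}\langle\eta,e_i\rangle^2 .$$

In sums of this kind, terms with a vanishing coordinate are always omitted.

## 2. A PARTIAL INVERSE FUNCTION THEOREM

The next theorem controls a component $\Pi s$ of the solutions to $b\in T(s)$. The rest of $s$ may be multivalued.

**Theorem 1.** Let $T$ be maximal monotone on a separable Hilbert space $Z$, and let $\Pi$ be a bounded linear operator from $Z$ to a Hilbert space. Let $\bar b\in T(\bar s)$ and $r,\ell>0$. Assume that

$$(1)\qquad \|\Pi\,\delta s\|\le\ell\,\|\delta b\|$$

for every tangent vector $(\delta s,\delta b)$ at every smooth point $(s,b)$ with $\|b-\bar b\|<r$ and $\|\Pi(s-\bar s)\|<2\ell r$. Then

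$$\|\Pi(s_1-s_2)\|\le\ell\,\|b_1-b_2\|$$

whenever $b_i\in T(s_i)$ and $\|b_i-\bar b\|<r$ for $i=1,2$. ▲

We first recall a standard form of the mean value inequality.

**Lemma 1.** Let $R:Z\to Z$ be Lipschitz. Suppose $\|\Pi R'(w)\|\le\ell$ at every point $w$ of an open ball where $R$ is Gâteaux differentiable. Then $\Pi R$ is $\ell$-Lipschitz on this ball. ▲

*Proof.* A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure and its translates (Benyamini & Lindenstrauss [1, Chapter 6]). Fix such a measure $\mu$ and two points $w_1,w_2$ of the ball.

By Fubini's theorem, for $\mu$-almost every $h$ the map $R$ is Gâteaux differentiable at almost every point of the segment $[w_1+h,w_2+h]$. Such vectors $h$ can be taken arbitrarily small. Integrate along the segment and let $h\to0$. ■

*Proof of Theorem 1.* Fix $\varepsilon>0$, and put $R=(T+\varepsilon I)^{-1}$ and $\bar w=\bar b+\varepsilon\bar s$. By monotonicity, $w\mapsto w-\varepsilon Rw$ is nonexpansive. Consider the open neighborhood

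$$\Omega=\{w\mid \|w-\bar w\|<r,\ \|\Pi(Rw-\bar s)\|<2\ell r\}$$

of $\bar w$. If $R$ has a Gâteaux derivative $J$ at $w\in\Omega$, then (1) applies at $(Rw,w-\varepsilon Rw)$ and gives

$$\|\Pi Jv\|\le\ell\|v-\varepsilon Jv\|\le\ell\|v\| .$$

Let $r'\le r$ be the radius of the largest open ball about $\bar w$ contained in $\Omega$. By Lemma 1, $\Pi R$ is $\ell$-Lipschitz on this ball, so $\|\Pi(Rw-\bar s)\|\le\ell r$ there. If $r'<r$, the Lipschitz continuity of $R$ would allow us to enlarge the ball. Hence $r'=r$.

For small $\varepsilon$, the points $b_i+\varepsilon s_i$ lie in this ball, and $R$ maps them to $s_i$. Therefore

$$\|\Pi(s_1-s_2)\|\le\ell\,\|b_1-b_2+\varepsilon(s_1-s_2)\| .$$

Letting $\varepsilon\to0$ completes the proof. ■

## 3. REGULARITY OF SOLUTIONS AND REGULARITY OF MULTIPLIERS

We return to problem (1) of the Introduction. Put $Z=X\times Y$ and $W(x,z)=U(x)+V(z)$. The graph $\Gamma$ of $\partial W$ consists of the points $m=(x,z,u,q)$ with $u\in\partial U(x)$ and $q\in\partial V(z)$.

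By Proposition 1.1, $m$ is smooth exactly when $(x,u)$ and $(z,q)$ are smooth. Its tangent space is then the product of their tangent spaces $L_U$ and $L_V$. We write tangent vectors as $\delta m=(\xi,\eta)$, with $\xi=(\delta x,\delta z)$ and $\eta=(\delta u,\delta q)$.

Define $\Psi_A m=(u+A^*q,\ z-Ax)$. On all of $Z\times Z$,

$$(1)\qquad \langle x,u\rangle+\langle z,q\rangle=\langle(x,q),\Psi_Am\rangle .$$

Hence the automorphism $m\mapsto((x,q),\Psi_Am)$ carries $\Gamma$ onto the graph of a maximal monotone map $T_A$. The inclusion $(p,y)\in T_A(x,q)$ is the optimality system. Whenever it is solvable, $T_A^{-1}(p,y)=S(\theta)\times Q(\theta)$.

Put $b_0=(p_0,y_0)$, and let $\Gamma_\gamma$ be the set of smooth points with $\|\Psi_{A_0}m-b_0\|<\gamma$. At such a point, define

$$\alpha_\gamma(m)=\inf\{U''(a)+V''(Aa)\mid\|a\|=1,\ \|A-A_0\|\le\gamma\},$$

$$\beta_\gamma(m)=\inf\{U^{*\prime\prime}(A^*v)+V^{*\prime\prime}(v)\mid\|v\|=1,\ \|A-A_0\|\le\gamma\}.$$

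The product $\alpha_\gamma\beta_\gamma$ is taken to be $+\infty$ when either factor is infinite. Decreasing $\gamma$ shrinks $\Gamma_\gamma$ and can only increase $\alpha_\gamma$ and $\beta_\gamma$.

Recall that $S$ is *pseudo-Lipschitz* around $(\theta_0,x_0)$, where $x_0\in S(\theta_0)$, if there are a neighborhood $\mathcal X$ of $x_0$ and a constant $\ell$ with the following property. For $\theta,\theta'$ near $\theta_0$, the set $S(\theta)\cap\mathcal X$ is nonempty, and its points lie within $\ell\|\theta-\theta'\|$ of $S(\theta')$.

**Theorem 1.** Let $X,Y$ be nonzero separable Hilbert spaces and let $U,V$ be proper, lower semicontinuous and convex. Let $\theta_0$ satisfy condition (2) of the Introduction.

a) $S$ is Lipschitz around $\theta_0$ if and only if, for some $\gamma>0$,

$$(2)\qquad \alpha_\gamma\ge\gamma\quad\text{and}\quad\alpha_\gamma\beta_\gamma\ge\gamma\qquad\text{on }\Gamma_\gamma .$$

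b) $Q$ is Lipschitz around $\theta_0$ if and only if, for some $\gamma>0$, we have $\beta_\gamma\ge\gamma$ and $\alpha_\gamma\beta_\gamma\ge\gamma$ on $\Gamma_\gamma$.

c) $S\times Q$ is Lipschitz around $\theta_0$ if and only if, for some $\gamma>0$, we have $\alpha_\gamma\ge\gamma$ and $\beta_\gamma\ge\gamma$ on $\Gamma_\gamma$.

Each of the three maps is Lipschitz around $\theta_0$ as soon as it is pseudo-Lipschitz around one point of its graph above $\theta_0$. ▲

The proof uses two lemmas and the following fact, which is obtained by a rank-one correction of $A_0$:

$$(3)\qquad \text{if }a\ne0\text{ and }w\in Y,\text{ there is }A\text{ with }Aa=w\text{ and }\|A-A_0\|=\frac{\|w-A_0a\|}{\|a\|}.$$

The same holds for adjoints.

**Lemma 1.** There are $\rho,C>0$ such that $T_A^{-1}(b)$ is nonempty and lies in the ball of radius $C$ about $0$ whenever $\|b-b_0\|\le\rho$ and $\|A-A_0\|\le\rho$. ▲

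*Proof.* Apply the Fenchel–Rockafellar duality theorem to each of the two problems. The interiority conditions show that, for $A=A_0$ and $b$ near $b_0$, both problems have solutions and there is no duality gap. Thus $b_0$ is interior to the range of $T_{A_0}$.

A monotone map is locally bounded in the interior of its domain. So there are $r,M>0$ such that $T_{A_0}^{-1}(b)$ is nonempty and bounded by $M$ for $\|b-b_0\|\le4r$.

Write $T_A=T_{A_0}+\Delta$, where $\Delta$ is skew and $\|\Delta\|\le\|A-A_0\|$. Suppose that $\|b-b_0\|\le r$, $\|\Delta\|\le r/M$, $0\le\varepsilon\le r/M$, and $b\in T_A(s)+\varepsilon s$ with $s\neq0$. Choose $s'\in T_{A_0}^{-1}(b_0+4rs/\|s\|)$. Then

$$0\le\Big\langle s-s',\ b-\Delta s-\varepsilon s-b_0-\frac{4rs}{\|s\|}\Big\rangle\le-3r\|s\|+5rM+2r\|s\| .$$

Hence $\|s\|\le5M$. The case $\varepsilon=0$ gives the required bound.

For $\varepsilon>0$, a solution $s_\varepsilon$ exists by Minty's theorem. As $\varepsilon\to0$, a subsequence of $s_\varepsilon$ converges weakly, while $b-\varepsilon s_\varepsilon\to b$ strongly. By maximal monotonicity the limit lies in $T_A^{-1}(b)$. ■

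**Lemma 2.** Let $0<\gamma\le1$, and suppose the two inequalities in (2) hold at a smooth point $m$. If $\|A-A_0\|\le\gamma/2$, then every tangent vector at $m$ satisfies

$$\|\delta x\|\le\frac2\gamma\,\|\Psi_A\delta m\| .\qquad ▲$$

*Proof.* Put $e=\|\Psi_A\delta m\|$ and suppose that $\|\delta x\|>2e/\gamma$. By (1),

$$(4)\qquad \langle\xi,\eta\rangle\le e\,(\|\delta x\|+\|\delta q\|).$$

Since $\|\delta z-A_0\delta x\|\le\gamma\|\delta x\|$, fact (3) gives $\langle\xi,\eta\rangle\ge\alpha_\gamma\|\delta x\|^2$.

If $\|\delta q\|\le\|\delta x\|$, then (4) yields $\gamma\|\delta x\|\le2e$, a contradiction.

Otherwise $\|\delta q\|>2e/\gamma$, so $\|\delta u+A_0^*\delta q\|\le\gamma\|\delta q\|$. Fact (3) for adjoints gives $\langle\xi,\eta\rangle\ge\beta_\gamma\|\delta q\|^2$. Both $\alpha_\gamma$ and $\beta_\gamma$ are thus finite, and

$$\sqrt\gamma\,\|\delta x\|\,\|\delta q\|\le\langle\xi,\eta\rangle\le2e\|\delta q\| .$$

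Since $\sqrt\gamma\ge\gamma$, this is again a contradiction. ■

*Proof of Theorem 1.*

*Sufficiency in a).* We may assume that $\gamma\le1$, and that the constants of Lemma 1 satisfy $\rho\le\gamma/2$ and $\rho(1+C)<\gamma$. Let $\|A-A_0\|\le\rho$.

Every smooth point $(s,b)$ of $T_A$ with $\|b-b_0\|<\rho$ comes from a point of $\Gamma_\gamma$, because $\|s\|\le C$. By Lemma 2, Theorem 2.1 applies with $\Pi(x,q)=x$ and $\bar b=b_0$. Hence $S(\cdot,A)$ is single-valued and $(2/\gamma)$-Lipschitz on the ball $\|b-b_0\|<\rho$.

A solution $s$ of $b_2\in T_{A_2}(s)$ also solves $b_2'\in T_{A_1}(s)$ for some $b_2'$ with $\|b_2'-b_2\|\le C\|A_1-A_2\|$. On a smaller neighborhood of $\theta_0$ we conclude that

$$\|S(b_1,A_1)-S(b_2,A_2)\|\le\frac2\gamma\big(\|b_1-b_2\|+C\|A_1-A_2\|\big).$$

*Necessity in a).* Let $S$ be $\ell$-Lipschitz around $\theta_0$. If $\gamma$ is small, $m\in\Gamma_\gamma$ and $\|A-A_0\|\le\gamma$, then Lemma 1 shows that $(\Psi_Am,A)$ is close to $\theta_0$. Along a curve $m(t)=m+t\,\delta m+o(t)$ in $\Gamma$, we have $x(t)=S(\Psi_Am(t),A)$. It follows that

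$$(5)\qquad \|\delta x\|\le\ell\,\|\Psi_A\delta m\|$$

for all tangent vectors at all such $m$, and for all such $A$.

Suppose that (2) fails for $\gamma=1/k$ at a point $m_k\in\Gamma_{1/k}$, for every $k$. After passing to a subsequence, the same inequality fails for all $k$.

If it is the first, there are unit vectors $a_k$ and operators $A_k\to A_0$ such that $\xi_k=(a_k,A_ka_k)$ satisfies $W''(\xi_k)\to0$ at $m_k$. Lemma 1.1 provides tangent vectors $\delta m_k=(\xi_k,0)+o(1)$. Then $\|\delta x_k\|\to1$ and $\Psi_{A_0}\delta m_k\to0$, contrary to (5).

If it is the second, there are unit vectors $a_k,v_k$ and operators $A_k,B_k\to A_0$ such that, for

$$\xi_k=(a_k,A_ka_k),\qquad \eta_k=(-B_k^*v_k,v_k),$$

the numbers $W''(\xi_k)$ and $W^{*\prime\prime}(\eta_k)$ are finite and their product tends to $0$. Choose $t_k>0$ such that

$$t_kW''(\xi_k)\to0,\qquad t_k^{-1}W^{*\prime\prime}(\eta_k)\to0 .$$

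Adding the two approximations of Lemma 1.1, we obtain tangent vectors

$$\delta m_k=\big(\xi_k+o(1),\ t_k^{-1}(\eta_k+o(1))\big).$$

They satisfy $\|\delta u_k+A_0^*\delta q_k\|=o(\|\delta q_k\|)$. By (3), there are operators $\tilde A_k\to A_0$ with $\delta u_k+\tilde A_k^*\delta q_k=0$. Also $\delta z_k-\tilde A_k\delta x_k\to0$ and $\|\delta x_k\|\to1$. This contradicts (5) with $A=\tilde A_k$.

*Statements b) and c).* The substitution

$$(U,V,A,p,y)\mapsto(V^*,U^*,-A^*,y,p)$$

exchanges the two problems, the two interiority conditions, and the numbers $\alpha_\gamma$ and $\beta_\gamma$. So b) follows from a). Statement c) is the conjunction of a) and b), because positive lower bounds on $\alpha_\gamma$ and $\beta_\gamma$ give a positive lower bound on their product.

*The last assertion.* We use the argument of Kenderov [1]. Let $S$ be pseudo-Lipschitz, let $\theta$ be near $\theta_0$, and take $x\in S(\theta)\cap\mathcal X$ and $x'\in S(\theta)$. There are points $x_t\in S(p+t(x'-x),y,A)$ tending to $x$ as $t\to0+$.

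Since $S$ is monotone in $p$, we have $\langle x_t-x',x'-x\rangle\ge0$. In the limit, $x'=x$. So $S$ is single-valued near $\theta_0$, and hence Lipschitz. The same argument applies to $Q$, which is monotone in $y$, and to $S\times Q$, which is monotone in $(p,y)$. ■

Aubin's formula for marginal variations remains valid in the following form. We regard $L_U$ and $L_V$ as graphs of set-valued linear maps.

**Corollary 1.** Assume the hypotheses of Theorem 1 and condition (2). Let $\theta$ be near $\theta_0$, and let $m$ be a smooth point with $\Psi_Am=(p,y)$. If

$$(6)\qquad \begin{pmatrix}\delta p-\delta A^*q\\ \delta y+\delta A\,x\end{pmatrix}\in\begin{pmatrix}L_U&A^*\\-A&L_V^{-1}\end{pmatrix}\begin{pmatrix}\delta x\\ \delta q\end{pmatrix},$$

then $\delta x$ is the derivative of $S$ at $\theta$ in the direction $(\delta p,\delta y,\delta A)$.

In finite dimensions, for each $A$ near $A_0$ and almost every $(p,y)$ near $b_0$, such a point $m$ exists and (6) is uniquely solvable for every direction. ▲

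*Proof.* A solution of (6) determines a tangent vector $\delta m$. Take a curve $m(t)=m+t\,\delta m+o(t)$ in $\Gamma$. Then

$$\Psi_{A+t\delta A}\,m(t)=(p,y)+t(\delta p,\delta y)+o(t),$$

and the first claim follows because $S$ is Lipschitz.

For the second, let $w\mapsto m(w)$ be Minty's parametrization of $\Gamma$. The map $w\mapsto\Psi_Am(w)$ is Lipschitz from $Z$ to $Z$. By Rademacher's theorem and the area formula, almost every value has only preimages at which $m(\cdot)$ is differentiable and $\Psi_Am'(w)$ is invertible. Preimages exist by Lemma 1. ■

*Remark.* Aubin's surjectivity hypothesis makes $S\times Q$ pseudo-Lipschitz, so it falls under case c). It is strictly stronger than c). Take $X=Y=\mathbb R$, $U(x)=x^2/2$, $V$ the indicator of $\mathbb R_-$, and $\theta_0=(0,0,1)$. Then $x=\min(p,-y/A)$ and $q=(p-x)/A$ are Lipschitz. But the Clarke tangent cone to the graph of $\partial V$ at the origin is $\{0\}$, so Aubin's matrix is not surjective.

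## 4. THE TRANSVERSALITY CRITERION

In this section $X$ and $Y$ are finite dimensional and $N=\dim Z$. Let $D$ be a closed ball centered at $x_0$. For $C^2$ maps $f:D\to\mathbb R$ and $g:D\to Y$, consider the function

$$\varphi=f+U+V\circ g .$$

A point $x\in\operatorname{Int}D$ is *stationary with multiplier* $q$ if

$$-\nabla f(x)-g'(x)^*q\in\partial U(x),\qquad q\in\partial V(g(x)).$$

We fix data $(f_0,g_0)$ and assume that

$$(1)\qquad\text{the set }Q_0\text{ of multipliers of }x_0\text{ for }(f_0,g_0)\text{ is nonempty and bounded.}$$

The set $Q_0$ is then compact and convex. Put $A_0=g_0'(x_0)$, and let $E\subset Z$ be the graph of $A_0$. For $q\in Q_0$, put

$$H_q=\nabla^2(f_0+\langle q,g_0\rangle)(x_0),\qquad m_q=\big(x_0,\ g_0(x_0),\ -\nabla f_0(x_0)-A_0^*q,\ q\big)\in\Gamma .$$

**Definition 1.** An *approach to* $q\in Q_0$ is a sequence of smooth points $m_k\to m_q$, with curvatures $\lambda_i^k$ and a choice of principal directions $e_i^k$, such that $\lambda_i^k\to\lambda_i\in[0,+\infty]$ and $e_i^k\to e_i$ for every $i$.

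For $1\le j<N$, the span of $e_1,\dots,e_j$ is a *gap subspace* of the approach if $\lambda_j^k<\infty$ for large $k$ and

$$\frac{1+\lambda_j^k}{1+\lambda_{j+1}^k}\to0 .\qquad ▲$$

The ratio in this definition is that of two consecutive eigenvalues of the Jacobian of the proximal map of $W$.

**Theorem 1.** Under assumption (1), the following statements are equivalent.

a) There are a closed ball $\mathcal X\subset\operatorname{Int}D$ centered at $x_0$ and a $C^2$-neighborhood $\mathcal N$ of $(f_0,g_0)$ with these properties. Each $(f,g)\in\mathcal N$ has exactly one stationary point in $\mathcal X$. This point minimizes $\varphi$ on $\mathcal X$, and it is a Lipschitz function of $(f,g)$ for the $C^1$ norm.

b) The same holds when $f-f_0$ and $g-g_0$ are restricted to be affine.

c) Every approach to every $q\in Q_0$ satisfies

$$(2)\qquad \langle H_qa,a\rangle+\sum_i\lambda_i\langle(a,A_0a),e_i\rangle^2>0\qquad\text{for all }a\in X\setminus\{0\},$$

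and each of its gap subspaces $F$ satisfies

$$(3)\qquad E\cap F=\{0\}\quad\text{or}\quad E+F=Z .\qquad ▲$$

Condition (2) is the positivity condition on the quadratic bundle found in Rockafellar [3], imposed at every multiplier. Condition (3) takes the place of nondegeneracy.

To compare them, let $G$ be the span of the $e_i$ with $\lambda_i<\infty$. For $U=0$, the second-order qualification condition of Gfrerer & Outrata [2] says that $E+G=Z$ for every approach. Every gap subspace contains $G$, so their condition gives the second alternative in (3). The first alternative is what admits degenerate problems.

We begin with an estimate on tangent spaces and a bound on multipliers.

**Lemma 1.** Assume c), and let $K>0$. There is $\varepsilon\in\,]0,1[$ with the following property. Suppose that a smooth point $m$ and linear operators $A,H$ lie within $\varepsilon$ of $m_q,A_0,H_q$ respectively, for some $q\in Q_0$. Then every tangent vector at $m$ satisfies

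$$(K+\varepsilon)\|\delta x\|\le\|(\delta p,\ \varepsilon^{-1}\delta y)\|,$$

where $\delta p=\delta u+H\delta x+K\delta x+A^*\delta q$ and $\delta y=\delta z-A\delta x$. ▲

*Proof.* Suppose the claim fails for every $\varepsilon=1/k$. After passing to a subsequence, we obtain an approach $(m_k)$ to some $q\in Q_0$, operators $A_k\to A_0$ and $H_k\to H_q$, and tangent vectors $(\xi_k,\eta_k)$ with

$$\|\delta x_k\|=1,\qquad\|\delta p_k\|<K+1/k,\qquad\delta y_k\to0 .$$

We may assume that $\xi_k\to\xi=(a,A_0a)$, where $\|a\|=1$. Direct computation gives

$$(4)\qquad\langle\xi_k,\eta_k\rangle+\langle H_k\delta x_k,\delta x_k\rangle+K=\langle\delta x_k,\delta p_k\rangle+\langle\delta q_k,\delta y_k\rangle .$$

Suppose first that $\eta_k$ is bounded along a subsequence. Along it, (4) gives

$$\limsup\,\langle\xi_k,\eta_k\rangle+\langle H_qa,a\rangle\le0 .$$

By (1.4), $\liminf\langle\xi_k,\eta_k\rangle\ge\sum_i\lambda_i\langle\xi,e_i\rangle^2$. This contradicts (2).

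Hence $\|\eta_k\|\to\infty$, and we may assume that $\eta_k/\|\eta_k\|\to\eta$. Since $\delta p_k$ is bounded, $\eta\in E^\perp$. By (4), $\langle\xi_k,\eta_k\rangle=o(\|\eta_k\|)$.

Let $i$ be the largest index with $\langle\xi,e_i\rangle\ne0$, and $l$ the smallest index with $\langle\eta,e_l\rangle\ne0$. The two sums in (1.4) show that $\lambda_i^k$ is finite for large $k$, and that

$$\lambda_i^k=o(\|\eta_k\|),\qquad\|\eta_k\|/\lambda_l^k\to0 .$$

Therefore $(1+\lambda_i^k)/(1+\lambda_l^k)\to0$, and in particular $i<l$.

Along a further subsequence there is a gap at some index $j$ with $i\le j<l$. Indeed, if $\lambda_l^k=\infty$ infinitely often, take for $j$ the last index with finite curvature, which can be assumed constant. Otherwise, write the preceding ratio as a product of consecutive ratios. One of these tends to $0$ along a subsequence.

The corresponding gap subspace $F$ contains $\xi$ and is orthogonal to $\eta$. Thus $E\cap F\neq\{0\}$ and $E+F\ne Z$, contrary to (3). ■

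**Lemma 2.** Let $(f_k,g_k)\to(f_0,g_0)$ in $C^2$, and let $x_k\to x_0$ be stationary for $(f_k,g_k)$ with multipliers $q_k$. Then $d(q_k,Q_0)\to0$. ▲

*Proof.* The graph $\Gamma$ is closed, so it suffices to show that $(q_k)$ is bounded. If it is not, we may assume that $\|q_k\|\to\infty$ and $q_k/\|q_k\|\to v$.

Divide the subgradient inequalities by $\|q_k\|$ and pass to the limit, using that $U$ and $V$ are locally bounded below. We find that $v$ is normal to $\operatorname{Dom}V$ at $g_0(x_0)$, and that $-A_0^*v$ is normal to $\operatorname{Dom}U$ at $x_0$. Then $Q_0+\mathbb R_+v\subset Q_0$, contrary to (1). ■

*Proof of Theorem 1.* Clearly a) implies b).

*b) implies c).* Take an approach $m_k=(x_k,z_k,u_k,q_k)$ to $q$, and put

$$H_k=\nabla^2(f_0+\langle q_k,g_0\rangle)(x_k),$$

so that $H_k\to H_q$. For any sequence $A_k\to A_0$, set

$$g_k(x)=g_0(x)+(A_k-g_0'(x_k))(x-x_0).$$

Let $\sigma_k(p,y)$ be the stationary point in $\mathcal X$ for the data $(f_0-\langle p,\cdot\rangle,\ g_k+y)$. For large $k$ it is defined and $\ell$-Lipschitz on a fixed neighborhood of $0$, with $\ell$ independent of $k$. Every point $(x,z,u,q')\in\Gamma$ near $m_k$ satisfies

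$$x=\sigma_k\big(u+\nabla f_0(x)+g_k'(x)^*q',\ z-g_k(x)\big).$$

Following curves in $\Gamma$, we find that every tangent vector at $m_k$ satisfies

$$(5)\qquad\|\delta x\|\le\ell\,\|(\delta p,\delta y)\|,\qquad\text{where }\ \delta p=\delta u+H_k\delta x+A_k^*\delta q,\quad\delta y=\delta z-A_k\delta x .$$

Moreover,

$$(6)\qquad\langle\delta x,\delta p\rangle\ge\|\delta x\|^2/\ell\qquad\text{when }\delta y=0 .$$

To prove (6), fix $y$ and write $\sigma=\sigma_k(\cdot,y)$. Since $\sigma(p)$ is a minimizer on $\mathcal X$, it is a subgradient at $p$ of the convex function $\psi$ equal to minus the optimal value on $\mathcal X$. As $\sigma$ is continuous, $\sigma=\nabla\psi$.

For $p'$ close to $p$, estimate $\psi$ at $p'-(\sigma(p')-\sigma(p))/\ell$ in two ways: from below by its tangent at $p$, and from above by its quadratic majorant at $p'$. Adding the result to the inequality with $p$ and $p'$ exchanged gives the Baillon–Haddad inequality

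$$\langle\sigma(p')-\sigma(p),p'-p\rangle\ge\|\sigma(p')-\sigma(p)\|^2/\ell .$$

Along a curve with $\delta y=0$, freezing $y$ changes $\sigma_k$ only by $o(t)$. This proves (6).

We now prove (2). Let $\xi=(a,A_0a)\ne0$. We may assume that the sum in (2) is finite. Then

$$(\xi_k,\eta_k)=\sum_{\lambda_i<\infty}\langle\xi,e_i\rangle\,(e_i^k,\ \lambda_i^ke_i^k)$$

is tangent at $m_k$ for large $k$, and $\xi_k\to\xi$. By (3.3), we can choose $A_k\to A_0$ so that $\delta y_k=0$. Then (6) reads

$$\langle\xi_k,\eta_k\rangle+\langle H_k\delta x_k,\delta x_k\rangle\ge\|\delta x_k\|^2/\ell,$$

and (2) follows in the limit.

Next suppose that (3) fails for a gap subspace $F$ of dimension $j$. Take nonzero vectors $\xi\in E\cap F$ and $\eta\in E^\perp\cap F^\perp$. Choose positive real numbers $t_k$ with

$$(1+\lambda_j^k)/t_k\to0,\qquad t_k/\lambda_{j+1}^k\to0 .$$

The vectors

$$(\xi_k,\eta_k)=\sum_{i\le j}\langle\xi,e_i\rangle\,(e_i^k,\ \lambda_i^ke_i^k)+t_k\sum_{i>j}\langle\eta,e_i\rangle\,(e_i^k/\lambda_i^k,\ e_i^k)$$

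are tangent at $m_k$. They satisfy $\xi_k\to\xi$ and $\eta_k/t_k\to\eta$.

Since $t_k\to\infty$ and $\eta=(-A_0^*v,v)$ with $v\ne0$, we have

$$\|\delta u_k+H_k\delta x_k+A_0^*\delta q_k\|=o(\|\delta q_k\|).$$

The operators $H_k$ do not depend on $A_k$. So (3.3) allows us to choose $A_k\to A_0$ with $\delta p_k=0$. Then $\delta y_k\to0$, while $\delta x_k$ has a nonzero limit. This contradicts (5).

*c) implies a).* We proceed in four steps.

*Step 1: a monotone problem.* Choose a closed ball $B\subset Y$ containing $Q_0$ in its interior. Choose $K>0$ such that $f+\langle q,g\rangle+\frac K2\|\cdot-x_0\|^2$ is convex on $D$ for all $q\in B$ and all $(f,g)$ within distance $1$ of $(f_0,g_0)$ in $C^2$. The map

$$\Phi(x,q)=\big(\nabla f(x)+g'(x)^*q+K(x-x_0),\ -g(x)\big)$$

is the saddle operator of a convex-concave function, so it is monotone on $D\times B$. Put

$$T=(\partial U\times\partial V^*)+\Phi+N_{D\times B},$$

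where $N_{D\times B}$ is the normal cone map.

By Rockafellar [1], the sum of a continuous monotone map on a closed convex set and the normal cone map of that set is maximal monotone. So is the sum of two maximal monotone maps when the domain of one meets the interior of the domain of the other. Hence $T$ is maximal monotone. Its domain is bounded, so it is surjective.

*Step 2: inversion.* Take $\varepsilon$ from Lemma 1. Put $\kappa=1/(K+\varepsilon)$ and $|(p,y)|=\|(p,y/\varepsilon)\|$.

For the data $(f_0,g_0)$, the set of $q$ with $0\in T(x_0,q)$ is convex, and it meets $\operatorname{Int}B$ exactly in the nonempty compact set $Q_0$. It is therefore equal to $Q_0$.

By compactness of $B$ and closedness of the graphs, there is $r>0$ with the following property. Suppose that $(f,g)$ is within $r$ of $(f_0,g_0)$ in $C^2$, that $b\in T(x,q)$, and that $\|b\|\le r$ and $\|x-x_0\|\le r$. Then $(x,q)$ is interior to $D\times B$, and

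$$m=(x,z,u,q)\ \text{ with }(u,z)=b-\Phi(x,q),\qquad A=g'(x),\qquad H=\nabla^2(f+\langle q,g\rangle)(x)$$

satisfy the closeness assumptions of Lemma 1.

Near such a point, the graph of $T$ is the image of $\Gamma$ under the $C^1$ diffeomorphism

$$m\mapsto\big((x,q),\ (u,z)+\Phi(x,q)\big).$$

If the point is smooth for $T$, its tangent space pulls back to an $N$-dimensional subspace satisfying (1.1) for $\Gamma$. This subspace is monotone, and it is maximal because of its dimension. Thus $m$ is smooth, and Lemma 1 gives $\|\delta x\|\le\kappa|\delta b|$ on the tangent space of $T$.

Fix $q_0\in Q_0$, write $m_{q_0}=(x_0,z_0,u_0,q_0)$, and put

$$\bar b=(u_0,z_0)+\Phi(x_0,q_0)\in T(x_0,q_0).$$

Then $\bar b\to0$ as $(f,g)\to(f_0,g_0)$. Choose $\rho>0$ with $3\rho\le r$ and $4\kappa\rho\le r$. Take $\mathcal N$ of radius at most $r$, and so small that $|\bar b|<\rho$.

The change of variables $(q,y)\mapsto(\varepsilon q,y/\varepsilon)$ preserves the pairing. After this change, Theorem 2.1 applies with radius $2\rho$ and constant $\kappa$. It shows that, for $|b|\le\rho$, all points of $T^{-1}(b)$ have the same first component $\sigma(b)$, and that

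$$(7)\qquad\|\sigma(b)-\sigma(b')\|\le\kappa|b-b'|,\qquad\sigma(\bar b)=x_0 .$$

In particular $\|\sigma(b)-x_0\|\le r$, so these points are interior to $D\times B$.

*Step 3: existence, uniqueness and minimality.* Let $\mathcal X$ have radius $\rho'\le\min(r,\rho/(2K))$. By Lemma 2, we may shrink $\rho'$ and $\mathcal N$ so that all multipliers of stationary points in $\mathcal X$ lie in $\operatorname{Int}B$. Shrink $\mathcal N$ further so that $\kappa|\bar b|\le(1-\kappa K)\rho'$.

By (7), the map

$$P(a)=\sigma(K(a-x_0),0)$$

is a contraction of $\mathcal X$ into itself, with constant $\kappa K<1$. Its fixed points are exactly the stationary points in $\mathcal X$. So there is exactly one such point.

Let $a\in\mathcal X$ and $x=P(a)$, with $(x,q)\in T^{-1}(K(a-x_0),0)$. Then $q\in\partial V(g(x))$, and $x$ minimizes the convex function $U+f+\langle q,g\rangle+\frac K2\|\cdot-a\|^2$ on $D$. Consequently

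$$\varphi(x)=U(x)+f(x)+\langle q,g(x)\rangle-V^*(q)\le U(a)+f(a)+\langle q,g(a)\rangle-V^*(q)\le\varphi(a).$$

The iterates of $a$ under $P$ converge to the fixed point, and $\varphi$ is lower semicontinuous. Hence the fixed point minimizes $\varphi$ on $\mathcal X$.

*Step 4: Lipschitz dependence.* Let $x_1,x_2$ be the stationary points for $(f_1,g_1),(f_2,g_2)\in\mathcal N$, and let $q_2$ be a multiplier of $x_2$. Put

$$h=\big(\nabla(f_1-f_2)(x_2)+(g_1-g_2)'(x_2)^*q_2,\ \ (g_2-g_1)(x_2)\big).$$

Since $q_2\in B$, the number $|h|$ is at most a fixed multiple of the $C^1$ distance between the data. In particular $|h|\le\rho/2$ if $\mathcal N$ is small.

With $\sigma$ formed from $(f_1,g_1)$, we have

$$x_1=\sigma(K(x_1-x_0),0),\qquad x_2=\sigma\big((K(x_2-x_0),0)+h\big).$$

By (7), $(1-\kappa K)\|x_1-x_2\|\le\kappa|h|$. ■

**Corollary 1.** Let $X,Y$ be finite dimensional, let $\theta_0$ satisfy condition (2) of the Introduction, and let $x_0\in S(\theta_0)$. Take $f_0=-\langle p_0,\cdot\rangle$ and $g_0=A_0\cdot+y_0$. Then $S$ is Lipschitz around $\theta_0$ if and only if every approach to every $q\in Q(\theta_0)$ has the following two properties:

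i) $E\cap\operatorname{span}\{e_i\mid\lambda_i=0\}=\{0\}$;

ii) every gap subspace $F$ satisfies $E\cap F=\{0\}$ or $E+F=Z$. ▲

*Proof.* Lemma 3.1 gives assumption (1). It also shows that, for $\theta$ near $\theta_0$, the stationary points are the points of $S(\theta)$ in $\operatorname{Int}D$.

A convex set that meets an open ball in exactly one point is a singleton. Hence statement b) of Theorem 1 says that $S$ is Lipschitz around $\theta_0$. Since $H_q=0$, condition (2) reduces to i). ■

## 5. EXAMPLES

In all four examples $U=0$. In finite dimensions, a gap subspace then has the form $X\times F'$. Condition (4.3) says that $A_0$, followed by the orthogonal projection onto $F'^{\perp}$, is either injective or onto $F'^{\perp}$.

**Example 1** (inequality constraints). Let $V$ be the indicator of $\mathbb R^d_-$, and assume (4.1), which here means stationarity together with the Mangasarian–Fromovitz condition. Denote by $A_I$ the matrix of the rows of $A_0$ indexed by $I$. Statement a) of Theorem 4.1 holds if and only if, for every multiplier $q$:

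i) $H_q$ is positive definite on $\ker A_{\operatorname{supp}q}$;

ii) $\operatorname{rank}A_I=\min(|I|,\dim X)$ for every set $I$ of active indices containing $\operatorname{supp}q$.

*Proof.* At a smooth point, each pair $(z_i,q_i)$ has exactly one nonzero entry. If $I$ is the set of indices with $q_i>0$, the curvature is $+\infty$ on $\mathbb R^I$ and $0$ on its orthogonal complement. The sets $I$ that occur arbitrarily near $m_q$ are exactly those in ii). Conditions (4.2) and (4.3) thus become i) and ii). ■

Sufficiency is close to the constant rank results of Liu [1] and Ralph & Dempe [1]. Condition ii) is the rank condition that is also necessary when all the data may vary.

**Example 2** (sums of Euclidean norms). Let $Y=Y_1\times\dots\times Y_d$ and $V(z)=\sum_i\|z_i\|$. Suppose that $g_0(x_0)=0$ and that $x_0$ is stationary. Write $A^i$ for the blocks of $A_0$, and put $I(q)=\{i\mid\|q_i\|=1\}$. For $i\in I(q)$, let $P_i$ be the orthogonal projection onto $q_i^\perp$. Statement a) of Theorem 4.1 holds if and only if, for every multiplier $q$:

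i) $H_q$ is positive definite on the subspace

$$\{a\mid A^ia=0\text{ for }i\notin I(q),\quad P_iA^ia=0\text{ for }i\in I(q)\};$$

ii) for all $J\subset I\subset I(q)$, the map

$$a\mapsto\big((A^ia)_{i\notin I},\ (P_iA^ia)_{i\in I\setminus J}\big)\in\prod_{i\notin I}Y_i\times\prod_{i\in I\setminus J}q_i^\perp$$

is injective or surjective.

*Proof.* At a smooth point each block is of one of two kinds. Either $z_i=0$ and $\|q_i\|<1$, and all its curvatures are infinite. Or $z_i\ne0$, and the curvature is $0$ along $q_i$ and $1/\|z_i\|$ on $q_i^\perp$.

Along a subsequence of an approach to $q$, the blocks of the second kind form a fixed set $I\subset I(q)$. A gap separates the largest of the $\|z_i\|$, indexed by some $J\subset I$, from the others. The set $J$ may be empty. Then $F'$ has the block $Y_i$ for $i\in J$, the block $\mathbb Rq_i$ for $i\in I\setminus J$, and $\{0\}$ elsewhere.

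Every pair $(I,J)$ occurs. Take $z_i^k=q_i/k$ on $J$ and $z_i^k=q_i/k^2$ on $I\setminus J$. Outside $I$, take $z_i^k=0$ and $q_i^k=(1-1/k)q_i$. If $F'=Y$, the map in ii) is trivially surjective. Finally, (4.2) is most restrictive for $I=I(q)$, where it is i). ■

**Example 3** (the usual derivatives do not decide the question). Take $X=\mathbb R$, $Y=\mathbb R^2$, $A_0x=(x,0)$, $p_0=0$ and $y_0=0$. Compare

$$V_1(z)=\tfrac23\|z\|^{3/2},\qquad V_2(z)=\tfrac23\big(|z_1|^{3/2}+|z_2|^{3/2}\big).$$

Both problems satisfy the interiority conditions, and both have the unique solution $0$ and the unique multiplier $0$.

The conjugates $\frac13\|q\|^3$ and $\frac13(|q_1|^3+|q_2|^3)$ are of class $C^2$, with zero Hessian at the origin. Thus the graphs of $\partial V_1$ and $\partial V_2$ are $C^1$ manifolds with the same tangent plane there. Their contingent, Clarke, strict and SC derivatives at the origin coincide, and so do their limiting coderivatives.

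Nevertheless, *$S$ is Lipschitz around $\theta_0$ for $V_1$ and not for $V_2$.*

*Proof.* For $V_1$ the curvatures of $W$ are $0$, $1/(2\|q\|)$ and $1/\|q\|$. The only gap subspace is $X\times\{0\}$, which is also the subspace of zero limiting curvature. It meets $E$ only at $0$, so Corollary 4.1 applies.

For $V_2$ the curvatures at $q=(1/k,0)$ are $0$, $k/2$ and $+\infty$. Hence $X\times\mathbb R\times\{0\}$ is a gap subspace. It is a proper subspace containing $E$, so (4.3) fails. ■

If $A=A_0$ is held fixed, the solution for $V_2$ is $x=p|p|-y_1$, which is locally Lipschitz in $(p,y)$. The necessity of our conditions therefore depends on allowing the operator to vary.

**Example 4** (compensation in a Hilbert space). Let $X,Y$ be separable Hilbert spaces and $V=\|\cdot\|$. Let $A_0$ be a linear isometry that is not onto, and let $y_0=0$ and $\|p_0\|<1$. The interiority conditions hold, and

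$$Q(\theta_0)=\{q\mid\|q\|\le1,\ A_0^*q=p_0\}$$

is not a singleton. Yet $S$ is Lipschitz around $\theta_0$.

*Proof.* Let $m\in\Gamma_\gamma$ with $\gamma$ small. If $z=0$, smoothness forces $\|q\|<1$, and then $\alpha_\gamma=+\infty$.

If $z\ne0$, then

$$V''(w)=\frac{\|w\|^2-\langle w,q\rangle^2}{\|z\|},\qquad V^{*\prime\prime}(v)\ge\|z\|\,\|v\|^2 .$$

Since $\|A_0^*q-p_0\|<\gamma$, we obtain

$$\alpha_\gamma\ge\frac{(1-\gamma)^2-(\|p_0\|+2\gamma)^2}{\|z\|},\qquad\beta_\gamma\ge\|z\| .$$

By Lemma 3.1, $\|z\|$ is bounded on $\Gamma_\gamma$, uniformly for small $\gamma$. So condition (3.2) holds when $\gamma$ is small enough. ■

## REFERENCES

Aubin, J.-P.
[1] Lipschitz behavior of solutions to convex minimization problems. IIASA Working Paper WP-81-76 (1981), whose numbering we follow; Math. Oper. Res. 9 (1984): 87–111.

Bauschke, H.H. and P.L. Combettes
[1] Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Second edition, Springer (2017).

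Benko, M. and R.T. Rockafellar
[1] Primal-dual stability in local optimality. arXiv:2401.00601.
[2] Variational sufficiency and solution stability in optimization. arXiv:2602.18796.

Benyamini, Y. and J. Lindenstrauss
[1] Geometric Nonlinear Functional Analysis, Vol. 1. Amer. Math. Soc. (2000).

Cui, Y., T. Hoheisel, T.T.A. Nghia and D. Sun
[1] Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates. arXiv:2409.13118.

Dontchev, A.L., A.S. Lewis and R.T. Rockafellar
[1] The radius of metric regularity. Trans. Amer. Math. Soc. 355 (2003): 493–517.

Dontchev, A.L. and R.T. Rockafellar
[1] Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. 6 (1996): 1087–1105.

Gfrerer, H. and J.V. Outrata
[1] On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. arXiv:2106.00519.
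[2] Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684.

Kenderov, P.
[1] Semi-continuity of set-valued monotone mappings. Fund. Math. 88 (1975): 61–69.

Klatte, D. and B. Kummer
[1] Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities. SIAM J. Optim. 16 (2005): 96–119.

Levy, A.B., R.A. Poliquin and R.T. Rockafellar
[1] Stability of locally optimal solutions. SIAM J. Optim. 10 (2000): 580–604.

Liu, J.
[1] Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections. SIAM J. Control Optim. 33 (1995): 1040–1060.

Ma, J. and D. Sun
[1] The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

Mordukhovich, B.S.
[1] Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions. Trans. Amer. Math. Soc. 340 (1993): 1–35.

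Nghia, T.T.A.
[1] Geometric characterizations of Lipschitz stability for convex optimization problems. arXiv:2402.05215.

Ralph, D. and S. Dempe
[1] Directional derivatives of the solution of a parametric nonlinear program. Math. Programming 70 (1995): 159–172.

Robinson, S.M.
[1] Strongly regular generalized equations. Math. Oper. Res. 5 (1980): 43–62.
[2] Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Programming Study 19 (1982): 200–221.

Rockafellar, R.T.
[1] On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc. 149 (1970): 75–88.
[2] Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire 2 (1985): 167–184.
[3] Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. Math. Programming 198 (2023): 159–194.

Stewart, G.W.
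[1] On scaled projections and pseudoinverses. Linear Algebra Appl. 112 (1989): 189–193.

Wei, M.
[1] Equivalent formulae for the supremum and stability of weighted pseudoinverses. Math. Comp. 66 (1997): 1487–1508.
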